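# A Short Convergence Proof for the Line-Search-Based Partial Proximal Alternating Directions Method

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Zeng, Yang, and Peng for their line-search-based partial proximal alternating directions (LSPPAD) method. For a continuously differentiable separable convex problem that has a primal-dual solution, the iterates converge to such a solution whenever the two parameters, which the line searches change only by doubling, stay bounded. A shift of the predicted multiplier turns each iteration into a relaxed projection onto a half-space, and one quadratic form in two variables controls the progress. The proof also allows the constant in the second line search to be any number in $(0,3/4)$, rather than below $1/(2\sqrt2)$. It covers parameters that are reset between iterations, provided that they stay bounded and bounded away from zero, and that both subproblems eventually use the same penalty. Examples show that the lower bounds and the common penalty cannot be omitted, and that the threshold $3/4$ is sharp.

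## 1. Introduction

We study the separable problem

$$\min\{\theta_1(x)+\theta_2(y):\ Ax-y=0,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1}$$

where $A\in R^{m\times n}$, the sets $\mathcal X\subset R^n$ and $\mathcal Y\subset R^m$ are closed and convex, and $\theta_1,\theta_2$ are convex and continuously differentiable. The gradients $f=\nabla\theta_1$ and $g=\nabla\theta_2$ are therefore continuous and monotone on $\mathcal X$ and $\mathcal Y$. The method evaluates them at iterates that may leave these sets. They must be defined at those points, but nothing more is required of them there. The norm is Euclidean throughout.

Put $w=(x,y,\lambda)$, $\mathcal W=\mathcal X\times\mathcal Y\times R^m$, and

$$F(w)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)+\lambda\\ Ax-y\end{pmatrix}.$$

The terms involving $A$ and the identity form a skew-symmetric linear map, so $F$ is continuous and monotone on $\mathcal W$. The optimality system of (1) asks for $w^*\in\mathcal W$ with

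$$(w'-w^*)^TF(w^*)\ge0,\qquad\forall w'\in\mathcal W.\tag{2}$$

Its third block forces $Ax^*=y^*$, so it is equivalent to the system (3) of [1]. By convexity, the pair $(x^*,y^*)$ then solves (1). As in [1], the solution set $\mathcal W^*$ of (2) is assumed nonempty.

Zeng, Yang, and Peng [1] obtained the LSPPAD method by removing one proximal term from the prediction-correction method of He, Liao, and Qian [2]. Their main result, [1, Theorem 8], is the convergence of the iterates. Its proof, the only one known to us, works with a pair of directions, as in the framework of [3]. It passes through two separate lower bounds for the numerator of the step length, a comparison of the two directions, a lower bound for the step length, and an auxiliary weighted norm. We replace all of these by a single lemma.

The ingredients are known. He and Yuan [4] analyzed alternating direction methods by evaluating the multiplier at the new $x$ and the old $y$; see also [5, (2.17)]. Projection onto a separating half-space after an inexact proximal step is the principle of Solodov and Svaiter [6], surveyed in [7]. The closest general result is due to Giselsson [8], who assumes a globally strongly monotone and Lipschitz continuous kernel. Our two estimates (10) are the analogues of those assumptions at a single pair of points, which is all that the line searches supply.

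What we add is the observation that, at the shifted multiplier of [4], the direction and step length of [1] are exactly those of such a projection. This makes a direct argument possible, with no resolvents, maximal monotonicity, or change of metric. No result from the cited papers is used in the proof.

Section 2 recalls the method. Sections 3 and 4 contain the entire proof. Section 5 discusses the hypotheses, and Section 6 concludes.

## 2. Method Description

Fix $\nu\in(0,1)$, $\sigma\in(0,3/4)$, and $\gamma\in(0,2)$. The choices in [1] are $\sigma=\nu/(2\sqrt2)$ and $\gamma\in[1,2)$.

*LSPPAD Method.* Start from $w^0\in\mathcal W$ and positive values of the two parameters. At iteration $k$, the parameters $r_k,\beta_k$ start from their most recent values.

(s1) Find $\hat x^k\in\mathcal X$ such that

$$(x'-\hat x^k)^T\left\{f(x^k)-A^T\left[\lambda^k-\beta_k(Ax^k-y^k)\right]+r_k(\hat x^k-x^k)\right\}\ge0,\quad\forall x'\in\mathcal X.\tag{3}$$

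Put $\xi_x^k=f(x^k)-f(\hat x^k)+\beta_kA^TA(x^k-\hat x^k)$. Double $r_k$ and repeat (s1) until

$$\|\xi_x^k\|\le\nu r_k\|x^k-\hat x^k\|.\tag{4}$$

(s2) Find $\hat y^k\in\mathcal Y$ such that

$$(y'-\hat y^k)^T\left\{g(y^k)+\lambda^k-\beta_k(A\hat x^k-\hat y^k)\right\}\ge0,\quad\forall y'\in\mathcal Y.\tag{5}$$

Put $\xi_y^k=g(y^k)-g(\hat y^k)$. Double $\beta_k$ and repeat (s2) until

$$\|\xi_y^k\|\le\sigma\beta_k\|y^k-\hat y^k\|.\tag{6}$$

(s3) Put $\hat\lambda^k=\lambda^k-\beta_k(A\hat x^k-\hat y^k)$ and $\hat w^k=(\hat x^k,\hat y^k,\hat\lambda^k)$.

(s4) Put

$$d^k=\begin{pmatrix}r_k(x^k-\hat x^k)-\xi_x^k\\ \beta_k(y^k-\hat y^k)-\xi_y^k\\ (\lambda^k-\hat\lambda^k)/\beta_k\end{pmatrix},\qquad \varphi_k=(\hat\lambda^k-\lambda^k)^T(y^k-\hat y^k)+(w^k-\hat w^k)^Td^k,\tag{7}$$

$$w^{k+1}=w^k-\alpha_kd^k,\qquad\alpha_k=\gamma\,\frac{\varphi_k}{\|d^k\|^2},\tag{8}$$

with $w^{k+1}=w^k$ if $d^k=0$.

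*Remark 1.* (1) The vector $d^k$ is called $d_1$ in [1], and (8) is the step length chosen in Section 4 of that paper. The tests in [1] are strict. We also accept equality, so every sequence generated there is covered here.

(2) If $\{r_k\}$ and $\{\beta_k\}$ are bounded above, only finitely many doublings occur. Hence there are $\rho\ge1$ and $k_0$ such that, for all $k\ge k_0$:

- **(C1)** $r_k,\beta_k\in[1/\rho,\rho]$;
- **(C2)** the value of $\beta_k$ used in (s1) is the one accepted in (s2).

These are the only properties of the parameter sequences that we use.

## 3. A Descent Direction of the Merit Function $(1/2)\|w-w^*\|^2$

Replace $\hat\lambda^k$ by a shifted multiplier, and define

$$\tilde\lambda^k=\lambda^k-\beta_k(A\hat x^k-y^k),\qquad\tilde w^k=(\hat x^k,\hat y^k,\tilde\lambda^k)\in\mathcal W,\qquad p^k=w^k-\tilde w^k.$$

**Lemma 2.** *There are constants $c,C>0$, depending only on $\nu,\sigma,\rho$, such that every iteration satisfying (C1) and (C2) has*

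$$(w'-\tilde w^k)^T\left[F(\tilde w^k)-d^k\right]\ge0,\qquad\forall w'\in\mathcal W,\tag{9}$$

$$\varphi_k=(p^k)^Td^k\ge c\|p^k\|^2,\qquad\|d^k\|\le C\|p^k\|.\tag{10}$$

*Proof.* Drop the index $k$ and write $p=(u,v,z)$, so that $u=x-\hat x$, $v=y-\hat y$, and $z=\beta(A\hat x-y)$. Then $\hat\lambda=\tilde\lambda-\beta v$, and

$$d=\begin{pmatrix}ru-\xi_x\\ \beta v-\xi_y\\ v+z/\beta\end{pmatrix},\qquad F(\tilde w)-d=\begin{pmatrix}f(x)-A^T(\tilde\lambda-\beta Au)-ru\\ g(y)+\hat\lambda\\ 0\end{pmatrix}.$$

Since $\tilde\lambda-\beta Au=\lambda-\beta(Ax-y)$, the first two blocks of $F(\tilde w)-d$ are the expressions in braces in (3) and (5). This proves (9).

Next, $w-\hat w=p+(0,0,\beta v)$. The extra term contributes $v^T(\lambda-\hat\lambda)$ to $(w-\hat w)^Td$, which cancels the first term of $\varphi$ in (7). Thus $\varphi=p^Td$, and (4), (6), and the Cauchy-Schwarz inequality give

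$$\varphi\ge(1-\nu)r\|u\|^2+\left[(1-\sigma)\beta\|v\|^2-\|v\|\,\|z\|+\frac1\beta\|z\|^2\right].$$

The bracket is the form $(1-\sigma)s^2-st+t^2$ at $s=\sqrt\beta\,\|v\|$ and $t=\|z\|/\sqrt\beta$. This form is positive definite because $\sigma<3/4$. So, for some $\delta>0$ depending only on $\nu$ and $\sigma$,

$$\varphi\ge\delta\left(r\|u\|^2+\beta\|v\|^2+\frac1\beta\|z\|^2\right)\ge\frac\delta\rho\|p\|^2.$$

Finally, (4) and (6) give $\|d\|\le2r\|u\|+(2\beta+1)\|v\|+\|z\|/\beta\le6\rho\|p\|$. □

For $w^*\in\mathcal W^*$, we use (9), the monotonicity of $F$, and (2), in this order, to get

$$(\tilde w^k-w^*)^Td^k\ge(\tilde w^k-w^*)^TF(\tilde w^k)\ge(\tilde w^k-w^*)^TF(w^*)\ge0.$$

Adding $(p^k)^Td^k=\varphi_k$ yields the descent inequality

$$(w^k-w^*)^Td^k\ge\varphi_k\ge0.\tag{11}$$

Geometrically, (8) is a relaxed projection of $w^k$ onto the half-space $\{w:(w-\tilde w^k)^Td^k\le0\}$, which contains $\mathcal W^*$.

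## 4. Convergence Analysis

**Theorem 3.** *Under the assumptions of Section 1, let $\{w^k\}$ be generated by the LSPPAD method with $\nu\in(0,1)$, $\sigma\in(0,3/4)$, and $\gamma\in(0,2)$. If $\{r_k\}$ and $\{\beta_k\}$ are bounded above, then $\{w^k\}$ converges to a solution of (2), whose primal part solves (1). The conclusion also holds when the parameters are reset between iterations, provided that (C1) and (C2) hold for all large $k$.*

*Proof.* In both cases (C1) and (C2) hold for all $k\ge k_0$, for some $k_0$. For these $k$ and every $w^*\in\mathcal W^*$, (8), (11), and (10) give

$$\begin{aligned}\|w^k-w^*\|^2-\|w^{k+1}-w^*\|^2&\ge2\alpha_k\varphi_k-\alpha_k^2\|d^k\|^2\\&=\gamma(2-\gamma)\frac{\varphi_k^2}{\|d^k\|^2}\ \ge\ \gamma(2-\gamma)\frac{c^2}{C^2}\|p^k\|^2.\end{aligned}\tag{12}$$

If $d^k=0$, then $p^k=0$ by (10), and the inequality between the two ends of (12) is trivial.

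It follows that $\{w^k\}$ is bounded and $p^k\to0$. By (10), also $d^k\to0$. Choose a subsequence $w^{k_j}\to w^\infty$. Then $\tilde w^{k_j}\to w^\infty$, so $w^\infty\in\mathcal W$, and passing to the limit in (9) shows that $w^\infty\in\mathcal W^*$.

Now take $w^*=w^\infty$ in (12). The sequence $\|w^k-w^\infty\|$ is nonincreasing for $k\ge k_0$ and has a subsequence tending to zero. Hence $w^k\to w^\infty$. □

The first assertion, with $\sigma=\nu/(2\sqrt2)$ and $\gamma\in[1,2)$, is [1, Theorem 8].

## 5. Practical Implementation and Examples

Nothing in this section is needed for the proof of Theorem 3.

Suppose that $f$ and $g$ are globally Lipschitz with constants $L_f$ and $L_g$. Then (6) holds once $\sigma\beta_k\ge L_g$, and (4) holds once $\nu r_k\ge L_f+\beta_k\|A^TA\|$; compare [1, Lemma 9]. The line searches of Section 2 therefore terminate, and the parameters are automatically bounded.

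Section 5 of [1] adds rules that can decrease the parameters. For such rules, the argument in [1] also relies on (C1) and (C2). It uses the lower bounds in its formulas (56) and (63), and a single value of $\beta_k$ in its formula (16). We do not claim that those particular rules always satisfy the two conditions. However, (C2) can be enforced by returning to (s1) whenever $\beta_k$ is doubled.

The next two examples show that, with arbitrary resets, positivity and upper bounds alone do not suffice. All accepted steps in them pass the tests strictly.

*Example 4 (neither lower bound in (C1) can be omitted).* Take
$$A=(1,0),\quad\mathcal X=\{0\}\times[0,\infty),\quad\mathcal Y=[0,\infty),\quad\theta_1(x)=x_2,\quad\theta_2(y)=y,\quad\gamma=1.$$
Then $0\in\mathcal W^*$, and every solution has $x=0$ and $y=0$.

Consider a point $w=((0,t),y,0)$ with $t\le1$ and $ty\ne0$, and parameters $r,\beta\in(0,1]$. The method gives $\hat w=0$, $\xi_x=0$, and $\xi_y=0$. The step is therefore

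$$(t,y)\mapsto\big((1-\alpha r)t,\ (1-\alpha\beta)y\big),\qquad\alpha=\frac{rt^2+\beta y^2}{r^2t^2+\beta^2y^2},$$

and the other coordinates remain zero.

Keep one parameter equal to $1$ and call the other $\varepsilon\in(0,1)$. Then $\alpha>1$, and $\alpha\to1$ as $\varepsilon\to0$. Starting from $t=y=1$, choose $\varepsilon_k$ so small that $\alpha_k<2$ and $\alpha_k\varepsilon_k\le2^{-k-2}$. The coordinate whose parameter is $1$ stays in $[-1,1]\setminus\{0\}$. The other stays in $[1/2,1]$, since $\prod_{k\ge0}(1-2^{-k-2})\ge1/2$. Thus the iterates do not approach a solution.

*Example 5 ((C2) cannot be omitted).* Take
$$A=1,\quad\mathcal X=\mathcal Y=R,\quad\theta_1=0,\quad\theta_2(y)=y^2/8,$$
so that $\mathcal W^*=\{0\}$. Let $\nu=0.95$, $\sigma=\nu/(2\sqrt2)$, and $\gamma=3/2$. Begin every iteration with $r=7/11$ and $\beta=1/2$.

At $w^0=(2,12,-12)$, step (s1) accepts $\hat x=-9$, with $\xi_x=11/2$. Since $\sigma/2<1/4<\sigma$, step (s2) rejects $\beta=1/2$ and accepts $\beta=1$, with $\hat y=0$ and $\xi_y=3$. Then

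$$\hat\lambda=-3,\qquad d=\left(\tfrac32,9,-9\right)=\tfrac34w^0,\qquad\varphi=\tfrac{627}2,\qquad w^1=-\tfrac{335}{292}\,w^0.$$

The iteration commutes with multiplication of $w$ by a nonzero scalar. Hence $w^k=(-335/292)^kw^0$ diverges, although (C1) holds.

*Example 6 (the threshold $3/4$ is sharp).* Take
$$A=1,\quad\mathcal X=\{0\},\quad\mathcal Y=R,\quad\theta_1=0,\quad\theta_2(y)=3y^2/8,\quad r=\beta=1.$$
At $w^0=(0,4,1)$ we obtain $\hat w=(0,-4,-3)$, $\xi_x=0$, and $\xi_y=6$. Test (4) holds, and test (6) holds for every $\sigma\ge3/4$. But $d=(0,2,4)$ and $\varphi=0$, so the method stays forever at the infeasible point $w^0$.

## 6. Conclusions

At the shifted predictor $\tilde w^k$, the LSPPAD direction is a residual of the optimality system, and the line searches make it comparable to $w^k-\tilde w^k$. Convergence for bounded parameters then follows from the contraction inequality (12). The same argument covers every $\sigma\in(0,3/4)$ and $\gamma\in(0,2)$, and every parameter rule that eventually satisfies (C1) and (C2).
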